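# THEORETICAL ANALYSIS OF HARD NEGATIVES IN MULTIMODAL CONTRASTIVE LEARNING: AN EXACT PHASE DIAGRAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hard negatives help contrastive models learn rare features, but how many should be used? A recent analysis of the sigmoid loss obtains both common and rare features when the hard negative fraction is $\rho=1-\Theta(\epsilon_2/\epsilon_1)$, where $\epsilon_2/\epsilon_1$ is the ratio of their frequencies. For ReLU encoders on noisy sparse coding data, we determine the global minimizers of the regularized loss for every $\rho\in[0,1]$. Each nonzero neuron represents exactly one feature, and three exact thresholds separate four phases: common features only, both kinds, rare features only, and rare features together with *inverted* common features. In a natural imbalanced regime, every constant $\rho<1$ above an explicit threshold yields both kinds, while $\rho=1-\Theta(\epsilon_2/\epsilon_1)$ yields inversion. A trainable logit offset removes the inverted phase. Without the offset, a three-stage gradient method reaches the optimum from random initialization in polynomial time.

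## 1 INTRODUCTION

Image–text data contain common features, such as object categories, and rare features, such as fine attributes. Contrastive training often misses the rare ones. A standard remedy is to add hard negatives, which agree with the anchor on common features and differ on rare ones.

Anonymous (2027) studies this remedy under a sparse coding model. Theorems 3.1–3.3 of that paper state that neurons learn common features when $\rho=0$, both kinds when $1-\rho=\Theta(\epsilon_2/\epsilon_1)$, and rare features when $1-\rho\ll\epsilon_2/\epsilon_1$. A neuron may mix $O(d^\gamma)$ features. The results leave open every constant $\rho\in(0,1)$ when $\epsilon_2\ll\epsilon_1$. Their proofs also compare growth rates while the sigmoid factor in the gradient is still $1/2$, so they do not identify what the loss prefers once it saturates.

In this work, we solve the full nonconvex problem in a concrete instance of that model. We make three **contributions**.

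**First, we give necessary and sufficient conditions for learning each kind of feature.** They hold for every $\rho$ and every width $m\ge d$. At the optimum, each neuron carries at most one feature, and all its other coefficients are exactly zero.

**Second, we identify a new failure and a remedy.** Too many hard negatives make the two encoders represent common features with opposite signs. A trainable offset prevents this, and the successful range of $\rho$ then extends from an explicit constant up to $1-\Theta(\epsilon_2/\epsilon_1)$.

**Third, we show that the optimum can be reached efficiently.** The exponent of the required width does not depend on the imbalance, and the algorithm is not told the frequencies.

### 1.1 Related Work

**Hard Negative Sampling in Contrastive Learning:** The closest work is Anonymous (2027), from which we take the loss, the activation and the model of hard negatives. Robinson et al. (2021) prove, for uniform spherical features, that minimizers of the limiting InfoNCE loss suppress features shared by all negatives. This corresponds to the endpoint $\rho=1$. Jiang et al. (2023) study the optimal geometry of unconstrained representations under hard sampling. We know of no earlier exact thresholds in $\rho$ and no earlier proof of inversion.

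**Convergence and Optimality in Contrastive Learning:** Bangachev et al. (2025) describe optimal free embeddings for the sigmoid loss. Stellwag et al. (2026) interpret its optimal score and its offset, which was introduced by Zhai et al. (2023). These works do not concern neuron weights. The mechanism by which common features exclude rare ones below is a form of gradient starvation (Pezeshki et al., 2021).

**Feature Learning Paradigm:** Staged biases and lucky neurons come from Allen-Zhu & Li (2022) and Wen & Li (2021). Sun et al. (2025) treat misaligned multimodal data. Liao et al. (2026) treat imbalanced data under InfoNCE, where, without pruning, they guarantee $\Omega(md^{-(\epsilon_1/\epsilon_2)^2})$ single-feature neurons per feature. Our optimality proof uses the dual certificate method (Duval & Peyré, 2015; Bach, 2017; Del Grande et al., 2026). The new step is to verify a certificate for the contrastive loss on noisy data.

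## 2 PROBLEM FORMULATION AND ALGORITHM

**Model Architecture.** We use the encoders of Anonymous (2027) with uniform attention and fixed output weights. The heads therefore act on the token averages $x,y\in\mathbb R^{d_1}$. Let
$$\phi_b(t)=\mathrm{ReLU}(t-b)-\mathrm{ReLU}(-t-b).$$
Neuron $k$ has weights $\theta_k=(w_k,v_k)$, squared norm $|\theta_k|^2=(\|w_k\|^2+\|v_k\|^2)/2$, and bias $b_k=\tau|\theta_k|$. The similarity is
$$S_\theta(x,y)=\sum_{k=1}^m\phi_{b_k}(\langle w_k,x\rangle)\,\phi_{b_k}(\langle v_k,y\rangle).$$

**Contrastive Learning Framework.** Write $\mathbb E_+,\mathbb E_h,\mathbb E_r$ for expectations over positive, hard negative and random negative pairs. Let $\ell(t)=\log(1+e^{-t})$ and $s(t)=1/(1+e^{-t})$. Positives and negatives have equal total weight, as in Eq. (64) of Anonymous (2027):
$$D(S)=\mathbb E_+\ell(S)+\rho\,\mathbb E_h\ell(-S)+(1-\rho)\,\mathbb E_r\ell(-S),\qquad L(\theta)=D(S_\theta)+\lambda\sum_k|\theta_k|^2 .$$

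**Training Algorithm.** Split the neurons into two equal groups. Group 1 first contrasts hard pairs with random pairs, and group 2 contrasts positive pairs with hard pairs. With $\psi^b_{w,v}=\phi_b(\langle w,x\rangle)\phi_b(\langle v,y\rangle)$, their objectives are
$$G_1^b=(\mathbb E_h-\mathbb E_r)\psi^b_{w,v},\qquad G_2^b=(\mathbb E_+-\mathbb E_h)\psi^b_{w,v}.$$
Each neuron of group $i$ runs Stages 1 and 2 independently.

- **Stage 1.** Draw $v\sim\mathcal N(0,I)$ and set $w=\nabla_wG_i^0/\|\nabla_wG_i^0\|$. Then set $\hat\pi=\|\nabla_vG_i^0\|$ and $v=\nabla_vG_i^0/\hat\pi$.
- **Stage 2.** Let $b=C_0\sqrt{\log d/d}$ for a large constant $C_0$. For $T_2$ steps, update $w\leftarrow\Pi(w/2+4\nabla_wG_i^b/\hat\pi)$, and simultaneously update $v$ in the same way. Here $\Pi$ projects onto the unit ball.
- **Stage 3.** Normalize every $w_k$ and $v_k$ to unit length. Starting from $c=0$, run proximal gradient descent with step $1/m$ on
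$$\mathcal E(c)=D\Big(\sum_kc_k\psi^\tau_{w_k,v_k}\Big)+\lambda\|c\|_1 .$$
Output $\theta_k=\sqrt{|c_k|}\,(w_k,\operatorname{sign}(c_k)v_k)$, for which $L(\theta)=\mathcal E(c)$.

## 3 MAIN THEORETICAL RESULTS

### 3.1 Key Insights of the Findings

**(K1) Hard negatives help by preventing saturation.** With random negatives, common features already classify most positive pairs. The remaining gradient on a rare feature can then fall below the weight decay. Hard negatives limit the score contributed by common features to about $\log(1/\rho)$, which restores that gradient.

**(K2) Excessive hard negatives invert common features.** Learning rare features lowers the average error on positives but not on hard negatives. For large $\rho$, the loss then gains by lowering the scores of both, and it does so through their shared features.

**(K3) An offset prevents inversion.** It balances the errors on positives and negatives, so the common features are no longer used for this purpose.

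### 3.2 Assumptions

Assumptions 3.1–3.3 specialize the data model of Anonymous (2027) to ternary codes with one frequency in each class.

**Assumption 3.1 (Sparse Coding Model and Noise).** *We have $x=M^Vz+\xi$ and $y=M^Lz'+\xi'$. The matrices $M^V,M^L\in\mathbb R^{d_1\times d}$ have orthonormal columns, and $d_1=\mathrm{poly}(d)$. The noises are $\mathcal N(0,\sigma^2I)$ with $\sigma^2=\Theta(\sqrt{\log d}/d)$, independent of each other and of the codes.*

**Assumption 3.2 (Latent Signal).** *The set $[d]$ is split into common features $\mathcal S_1$ and rare features $\mathcal S_2$, of sizes $n_1,n_2=\Theta(d)$. The coordinates $z_p\in\{0,\pm1\}$ are independent and symmetric. For $p\in\mathcal S_i$, $\Pr(z_p\ne0)=\pi_i=\epsilon_i\log\log d/d$, where $\epsilon_2<\epsilon_1=O(1)$.*

**Assumption 3.3 (Pairs).** *Positive pairs have $z'=z$. Random negatives use an independent copy of $z$. Hard negatives have $z'=z$ on $\mathcal S_1$ and use an independent copy on $\mathcal S_2$.*

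Let $\kappa=(\mathbb E\phi_\tau(1+\sigma g))^2$ for $g\sim\mathcal N(0,1)$. Put $\mu_i=\kappa\pi_i$ and $\nu=\lambda/\mu_2$.

**Assumption 3.4 (Weight Decay and Bias).** *We have $0<\nu<1/2$ and $\sigma^3\log^3d/\lambda\le\tau\le1/2$.*

The condition $\nu<1/2$ says that rare features would be learned if there were no common ones. For constant $\nu$ and $\epsilon_2\ge1/\mathrm{polylog}(d)$, one may take $\tau=\mathrm{polylog}(d)/\sqrt d$, the bias scale in Theorem F.2 of Anonymous (2027). Taking $\tau=1/2$ allows $\epsilon_2$ as small as $\mathrm{polylog}(d)/\sqrt d$.

### 3.3 Formal Theoretical Results

Throughout, Assumptions 3.1–3.4 hold and $d$ is sufficiently large. A neuron is *pure for feature $p$* if
$$w_k=\alpha_kM_p^V,\qquad v_k=\alpha_k'M_p^L,\qquad|\alpha_k|=|\alpha'_k|.$$
A network is *pure* if all its neurons are pure, with zero neurons allowed. The *strength* of $p$ is the sum of $\alpha_k\alpha_k'$ over the neurons that are pure for $p$. Define
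$$P_p=\phi_\tau(\langle M_p^V,x\rangle)\,\phi_\tau(\langle M_p^L,y\rangle),\qquad U_i=\sum_{p\in\mathcal S_i}P_p .$$

#### 3.3.1 Contrastive Learning with Any Fraction of Hard Negatives

The thresholds come from two strictly convex scalar problems:
$$\hat a(\rho)=\arg\min_a\{D(aU_1)+\lambda n_1|a|\},\qquad\bar a=\arg\min_a\{D(aU_2)+\lambda n_2|a|\}.$$
The second does not depend on $\rho$, since $U_2$ has the same law on both kinds of negatives. With $\sup\emptyset=-\infty$, set
$$\rho_0=\sup\{\rho\in[0,1]:\mathbb E_+s(-\hat a(\rho)U_1)\le\nu\},\qquad\rho_\pm=2\,\mathbb E_+s(-\bar aU_2)\pm\frac{2\lambda}{\mu_1}.$$

**Theorem 3.1 (Exact Phase Diagram).** *Let $m\ge d$ and $\rho\in[0,1]$. Then $L$ attains its minimum, and every global minimizer is pure. All features in $\mathcal S_i$ have the same strength $a_i$, which depends neither on $m$ nor on the minimizer. Moreover, $\rho_0<\rho_-<\rho_+$, and the strengths satisfy:*

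| Phase | Hard negative fraction | Common features | Rare features |
|---|---|---|---|
| I | $\rho\le\rho_0$ | $a_1>0$ | $a_2=0$ |
| II | $\rho_0<\rho<\rho_-$ | $a_1>0$ | $a_2>0$ |
| III | $\rho_-\le\rho\le\rho_+$ | $a_1=0$ | $a_2>0$ |
| IV | $\rho>\rho_+$ | $a_1<0$ | $a_2>0$ |

**Remark 1.** In the notation of Anonymous (2027), the optimum has $|\mathcal N_k|\le1$ and $\alpha'_{k,p}=\beta_{k,p}=0$. That paper's bounds are $O(d^\gamma)$, $o(d^{-1/2})$ and $o(d_1^{-1/2})$, respectively. A phase is absent if its range does not meet $[0,1]$.

#### 3.3.2 Location of the Thresholds

Theorem 3.2 evaluates the thresholds and the strengths. Let $k_1=n_1\pi_1$ be the mean number of active common features, so $k_1\to\infty$ when $\epsilon_1$ is constant. Let $\omega=1-(1-\pi_2)^{n_2}$ be the probability that a sample contains a rare feature.

**Theorem 3.2 (Thresholds and Strengths).**

*(a) Suppose $k_1\to\infty$, $\epsilon_2/\epsilon_1\to0$ and $\nu\le1/2-\Omega(1)$. Then $1-\rho_\pm=\Theta(\omega)$ and $\epsilon_2/\epsilon_1=o(\omega)$. In particular, every $\rho=1-O(\epsilon_2/\epsilon_1)$ lies in Phase IV.*

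*(b) Suppose $k_1\to\infty$, $\omega\to0$ and $\nu$ is fixed. Then $\rho_0\to\nu/(1-\nu)$ and $\rho_\pm\to1$. For each fixed $\rho\in(\frac{\nu}{1-\nu},1)$,*
$$\kappa k_1a_1\to\log\frac1\rho,\qquad\kappa a_2\to\log\frac{\rho(1-\nu)}{\nu}.$$

*(c) There is a constant $c>0$ such that $a_1,a_2>1$ whenever $\rho+\nu\le c\Pr(z=0)$. Here $\Pr(z=0)\ge1/\mathrm{polylog}(d)$.*

**Remark 2.** Part (b) applies, for example, to $\epsilon_1=1$, $\epsilon_2=1/\log d$, $\nu=1/4$ and $\tau=\log^5d/\sqrt d$. Vanilla training then has an optimum with no rare features, while every fixed $\rho\in(1/3,1)$ gives both kinds. The limiting interval does not depend on the frequency ratio.

**Remark 3.** Inversion reverses retrieval. In the regime of (b), with probability $1-o(1)$, a random pair has score $0$ and a matched pair has a score with the sign of $a_1$. This follows from (2) below. The correct caption therefore beats an unrelated one with probability $1-o(1)$ in Phase II, and loses to it with probability $1-o(1)$ in Phase IV.

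#### 3.3.3 Contrastive Learning with a Trainable Offset

Theorem 3.3 shows that one additional scalar parameter removes Phase IV.

**Theorem 3.3 (An Offset Prevents Inversion).** *Let $m\ge d$, and minimize $D(S_\theta+\beta)+\lambda\sum_k|\theta_k|^2$ over $\theta$ and $\beta\in\mathbb R$. Every global minimizer is pure, with uniquely determined strengths $a_1,a_2\ge0$. We have $a_2>0$ whenever $\rho>\nu/(1-\nu)$. We have $a_1>0$ if and only if $\rho<\rho_1$, where*
$$\nu\,\frac{\epsilon_2}{\epsilon_1}\le1-\rho_1\le(1+o(1))\frac{\epsilon_2}{\epsilon_1}.$$

**Remark 4.** For constant $\nu$, the scale $1-\Theta(\epsilon_2/\epsilon_1)$ of Anonymous (2027) reappears here as the upper endpoint of the successful range. Both kinds of features are learned throughout $(\nu/(1-\nu),\rho_1)$.

#### 3.3.4 Training from Random Initialization

Theorem 3.4 shows that the networks of Theorem 3.1 can be found by gradient methods.

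**Theorem 3.4 (Polynomial-Time Training).** *There is a constant $C$ such that, for $m\ge d^C$, the following holds with probability at least $1-e^{-d}$. Let $\rho\in[0,1]$, $\delta\in(0,1)$ and $T_2\ge C\log(d/\delta)$. After any $t\ge m(d/\delta)^C$ steps of Stage 3, the output satisfies $L(\theta)\le\min L+\delta$. Moreover, $\sum_k|\theta_k-\tilde\theta_k|^2\le\delta^2$ for a pure network $\tilde\theta$ in which every $p\in\mathcal S_i$ has strength within $\delta$ of $a_i$.*

## 4 CONCLUSION

We determined which features the regularized sigmoid loss selects at every hard negative fraction. A broad range of fractions gives both kinds, excessive fractions invert common features, and an offset prevents the inversion.

Our results concern the population loss with uniform attention, ternary codes and biases tied to neuron norms. They describe the optimum and one algorithm that reaches it. They do not describe the transient SGD trajectory or the thresholded selection rule of Anonymous (2027), and we report no experiments.

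## REFERENCES

Z. Allen-Zhu and Y. Li. Feature purification: How adversarial training performs robust deep learning. *FOCS 2021*, 2022.

Anonymous. Theoretical analysis of multimodal contrastive learning: When and how hard negatives help. Submission to *ICLR*, 2027.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

K. Bangachev, G. Bresler, I. Noman, et al. Global minimizers of sigmoid contrastive loss. arXiv:2509.18552, 2025.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2009.

L. Del Grande, C. Brune, and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.

V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.*, 2015.

R. Jiang, T. Nguyen, S. Aeron, and P. Ishwar. Hard-negative sampling for contrastive learning: Optimal representation geometry and neural- vs dimensional-collapse. arXiv:2311.05139, 2023.

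H. Liao, Y. Zhou, S. Zhang, M. Wang, and S. Zhang. Theoretical analysis of contrastive learning under imbalanced data: From training dynamics to a pruning solution. *ICLR*, 2026.

M. Pezeshki et al. Gradient starvation: A learning proclivity in neural networks. *NeurIPS*, 2021.

J. Robinson, L. Sun, K. Yu, K. Batmanghelich, S. Jegelka, and S. Sra. Can contrastive learning avoid shortcut solutions? *NeurIPS*, 2021.

N. Stellwag et al. SigMI: Sigmoid contrastive models estimate pointwise mutual information. arXiv:2612.00292, 2026.

J. Sun, S. Zhang, H. Li, and M. Wang. Contrastive learning with data misalignment: Feature purity, training dynamics and theoretical generalization guarantees. *NeurIPS*, 2025.

Z. Wen and Y. Li. Toward understanding the feature learning process of self-supervised contrastive learning. *ICML*, 2021.

X. Zhai, B. Mustafa, A. Kolesnikov, and L. Beyer. Sigmoid loss for language image pre-training. *ICCV*, 2023.

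## A OVERVIEW OF THE APPENDIX AND PROOF SKETCH

On pure networks, the problem is a convex program in the strengths, which Appendix B introduces. Appendix C shows that, at its solution, the first-order gain from any impure neuron is strictly smaller than its weight decay cost. This forces every global minimizer to be pure. Appendix D derives Theorems 3.1–3.3 from the optimality conditions of the convex program. Appendix E proves Theorem 3.4.

## B NOTATIONS AND LEMMAS

**Notations.** Rotate each modality so that $M_p^V=M_p^L=e_p$, and set $z_p=z'_p=0$ for $p>d$. Write $\phi=\phi_\tau$ and $K=\log^2d$. A quantity is *negligible* if it is $O(e^{-cK})$. The constants $c,C>0$ may change from line to line. The assumptions give
$$d^{-3/2}\le\lambda\le\pi_2<\pi_1\le\sigma^2,\qquad\tau\ge\sigma\log^3d,\qquad\sigma^3=o(\lambda\tau/K).\tag{1}$$

Under each of the three pair laws, the *blocks* $(z_p,z_p',x_p,y_p)$ are independent. Each law is invariant under negating one block and under exchanging the modalities. For every vector $u$,
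$$\mathbb E\langle u,x\rangle^2\le2\sigma^2\|u\|^2,\qquad\mathbb E\langle u,x\rangle^4\le C\|u\|^4.$$

Let $N_i$ count the nonzero coordinates of $z$ in $\mathcal S_i$. Since $d\pi_1=O(\log\log d)$, we have $\Pr(z=0)\ge(\log d)^{-C}$.

Let $\mathcal G$ be the event that $|\xi_p|,|\xi'_p|\le\sigma\log d$ for all $p\le d$. Its complement is negligible, and $\kappa$ differs negligibly from $(1-\tau)^2$. On $\mathcal G$,
$$P_p=\kappa z_pz_p'\,(1+O(\sigma\log d)).\tag{2}$$
In particular, $P_p\in[1/5,2]$ on $\mathcal G$ when $z_pz_p'=1$. For $p\in\mathcal S_i$, we have $\mathbb E_+P_p=\mu_i$. Under any law in which $z_p$ and $z'_p$ are independent,
$$\mathbb EP_p=0,\qquad\mathbb E|P_p|=O(\pi_1^2)=o(\lambda).\tag{3}$$

**The Convex Program.** Write $\int F=\mathbb E_+F+\rho\,\mathbb E_hF+(1-\rho)\mathbb E_rF$. The *residual* of a score $S$ is $R=s(-S)$ on positives and $R=-s(S)$ on negatives. Thus $|R|\le1$, and the derivative of $D$ at $S$ in direction $F$ is $-\int RF$.

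For $a\in\mathbb R^d$, let $R$ be the residual of $\sum_pa_pP_p$, and define
$$J(a)=D\Big(\sum_pa_pP_p\Big)+\lambda\|a\|_1,\qquad h_p(a)=\int RP_p.$$
The functions $1,P_1,\dots,P_d$ are linearly independent, so $J$ is strictly convex. It is also coercive. Its unique minimizer $a^\star$ is characterized by
$$|h_p|\le\lambda,\qquad h_p=\lambda\operatorname{sign}(a_p^\star)\quad\text{if }a_p^\star\neq0.\tag{4}$$
By symmetry, $a^\star$ is constant on each $\mathcal S_i$. We write such vectors as $(a_1,a_2)$, and write $h_i$ for the value of $h_p$ on $\mathcal S_i$.

**Lemma B.1 (Bounded strengths).** *We have $\|a^\star\|_\infty\le C\log d$ and $0\le\hat a(\rho)\le C\log d$.*

*Proof.* Write $a^\star=(a_1,a_2)$. By (2) and (3), $h_2\ge-o(\lambda)$, so $a_2\ge0$.

Suppose $a_1<0$, and take $p\in\mathcal S_1$. On positives in $\mathcal G$ with $z_p\ne0$ and $N_2=0$, we have $P_ps(-S)\ge1/10$. On hard negatives in $\mathcal G$ with $z_p\ne0$, we have $S\le a_1/5$ unless some rare feature is active in both codes. The exception has conditional probability $O(d\pi_2^2)$. Therefore
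$$0>h_1/\pi_1\ge(\log d)^{-C}-2e^{a_1/5}-O(d^{-1/2}),$$
so $a_1\ge-C\log\log d$.

Now suppose $a_i>0$, and take $p\in\mathcal S_i$. By (2)–(4), $\lambda\le\mathbb E_+[P_ps(-S)]+o(\lambda)$. On positives in $\mathcal G$ with $z_p\ne0$, we have $S\ge a_i/5-CN_1\log\log d$. The bound $\Pr(N_1\ge n)\le(ek_1/n)^n$ shows that $N_1\le3\log d/\log\log d$ except with probability $d^{-2}=o(\lambda)$. Hence $\lambda/2\le d^Ce^{-a_i/5}$, which gives $a_i\le C\log d$.

The same upper bound applies at $(\hat a(\rho),0)$. Finally, $\hat a(\rho)\ge0$ because $h_1(0,0)=\mu_1(1-\rho)/2\ge0$. ∎

## C FEATURE DECOMPOSITION OF GLOBAL MINIMIZERS

For a single neuron $\theta=(w,v)$, define
$$t_q=\sqrt{(w_q^2+v_q^2)/2},\qquad B=\{q\le d:t_q>\tau/K\},\qquad T=\sum_{q\in B}t_q.$$
Let $\mathcal P=\{(\pm e_p,\pm e_p):p\le d\}$, with all sign choices. Distances are measured in $|\cdot|$.

### C.1 Sparse Expansion

Lemma C.1 shows that a neuron acts almost separately on each feature.

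**Lemma C.1.** *Let $|\theta|=r\le1$. Let $\alpha,\alpha'$ be functions of one block outside $B$, bounded by $\tau/2$ in absolute value, with second moments $O(\sigma^2)$. Under each pair law,*
$$\mathbb E\Big|\phi(\alpha+\langle w,x\rangle)\,\phi(\alpha'+\langle v,y\rangle)-\sum_{q\le d}\phi(w_q)\phi(v_q)z_qz'_q\Big|\le C\sigma^3T+r^2e^{-cK}.$$

*Proof.* Only $q\in B$ contribute to the sum. By (1), $t_q\ge\sigma$ on $B$, and $T\le K/\tau\le1/\sigma$. Recall that $\phi$ is odd and 1-Lipschitz. We distinguish three cases.

**Case 1: $z_qz_q'\neq0$ for some $q\in B$.** Put $\zeta=\alpha+\langle w,x\rangle-w_qz_q$ and $\zeta'=\alpha'+\langle v,y\rangle-v_qz'_q$. The error is at most
$$\sqrt2t_q(|\zeta|+|\zeta'|)+|\zeta\zeta'|+\sum_{j\ne q}t_j^2|z_j|.$$
This expression is independent of $(z_q,z'_q)$ and has mean $O(\sigma t_q)$. Since $\Pr(z_q\ne0)\le\sigma^2$, summing over $q$ gives $O(\sigma^3T)$.

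**Case 2: Case 1 fails, but $z_q\ne0$ and $z_j'\ne0$ for some $q,j\in B$.** Then $q\ne j$, $z_j=z_q'=0$, and the sum vanishes. Let $\zeta,\zeta'$ be the two arguments of $\phi$ with the signal terms of coordinates $q$ and $j$ removed. The error is at most $(\sqrt2t_q+|\zeta|)(\sqrt2t_j+|\zeta'|)$. This is independent of $(z_q,z'_j)$ and has mean $O(t_qt_j)$. Summing over $q,j$ gives $O(\sigma^4T^2)=O(\sigma^3T)$.

**Case 3: one code, say $z$, vanishes on $B$.** The sum again vanishes. With $\zeta=\langle w,x\rangle-\sum_{q\in B}w_qz_q$, the error is at most
$$|\zeta|\,|\langle v,y\rangle|\,\mathbf 1\{|\zeta|>\tau/2\}.$$
The variable $\zeta$ is a Gaussian plus independent centered terms bounded by $\sqrt2\tau/K$. Its variance is $O(\sigma^2)$. The Gaussian tail bound and Bernstein's inequality give $\Pr(|\zeta|>\tau/2)\le e^{-cK}$. Hölder's inequality and the fourth moment bound then give a contribution of at most $r^2e^{-cK}$, after decreasing $c$. ∎

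### C.2 The Dual Certificate

Lemma C.2 extends the optimality condition (4) from pure neurons to all neurons.

**Lemma C.2.** *Let $R$ be the residual of a score $\sum_pa_pP_p+\beta$. Suppose $h_p=\int RP_p$ satisfies $|h_p|\le\lambda$ for all $p\le d$. Then, for $|\theta|=1$,*
$$H(\theta):=\int R\,\phi(\langle w,x\rangle)\phi(\langle v,y\rangle)\le\lambda-c\lambda\tau\operatorname{dist}(\theta,\mathcal P)^2.$$

*Proof.* Let $p$ maximize $t_p$ over $p\le d$. Put $r^2=1-t_p^2$ and $\Delta=\big||w_p|-|v_p|\big|$. Then $\operatorname{dist}(\theta,\mathcal P)^2\le C(r^2+\Delta^2)$. Write $\theta=\theta^p+\theta^\perp$, where $\theta^p$ keeps only coordinate $p$. In this proof, $B$ and $T$ refer to $\theta^\perp$.

**Step 1: The cost of mixing features.** Let $m_q=\int Rz_qz_q'$. Lemma C.1 at $(e_q,e_q)$ gives $(1-\tau)^2m_q=h_q+O(\sigma^3)$.

The AM–GM inequality gives $|\phi(w_q)\phi(v_q)|\le(t_q-\tau)_+^2$. For $t\in[0,1]$,
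$$(1-\tau)^2t^2-(t-\tau)_+^2\ge\tfrac14(1-t)\,t\min(t,\tau).$$
This is immediate for $t\le\tau$, and follows by factoring the difference of squares for $t>\tau$.

For $q\le d$ with $q\ne p$, we have $t_q\le1/\sqrt2$. Moreover, $t_q\min(t_q,\tau)$ is at least $\tau t_q^2$, and it is at least $\tau t_q/K$ on $B$. Since $\sigma^3=o(\lambda\tau/K)$, for any fixed $C$ we obtain
$$\sum_{q\le d,\ q\ne p}|m_q\phi(w_q)\phi(v_q)|+C\sigma^3T\le\lambda(1-c\tau)r^2.\tag{5}$$

For coordinate $p$, we have
$$\chi:=\frac{|\phi(w_p)\phi(v_p)|}{(1-\tau)^2}\le t_p^2-\frac{\Delta^2}4.\tag{6}$$
If $\chi=0$, this follows from $\Delta^2\le2t_p^2$. Otherwise $(1-\tau)^2\chi=(u-\tau)^2-\Delta^2/4$, where $u=(|w_p|+|v_p|)/2\le t_p\le1$, and (6) follows again.

**Step 2: Neurons far from $\mathcal P$.** Apply Lemma C.1 to $\theta$ with $\alpha=\alpha'=0$. Together with (5) and (6), it gives
$$H(\theta)\le\lambda-c\lambda\tau(r^2+\Delta^2)+O(\sigma^3).$$
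This proves the claim when $r^2+\Delta^2\ge1/100$. Assume from now on that $r^2+\Delta^2<1/100$, so that $|w_p|,|v_p|\in[3/4,5/4]$. We use symmetry to remove the additive error.

**Step 3: The other coordinates.** Put $\alpha=w_px_p$, $\alpha'=v_py_p$, $\zeta=\langle w^\perp,x\rangle$ and $\zeta'=\langle v^\perp,y\rangle$. Define $e,o,e',o'$ by
$$\phi(\alpha\pm\zeta)=\phi(\alpha)+e\pm o,\qquad\phi(\alpha'\pm\zeta')=\phi(\alpha')+e'\pm o'.$$
Then $|e|,|o|\le|\zeta|$ and $|e'|,|o'|\le|\zeta'|$. Negating every block except $p$ preserves $R$ and all three laws. Averaging over this map gives
$$H(\theta)-H(\theta^p)=\int R\,\big[e\,\phi(\alpha')+e'\phi(\alpha)+ee'+oo'\big].$$

We have $e=0$ unless $\alpha$ is within $|\zeta|$ of $\pm\tau$. Conditional on the codes and on all noise coordinates except $\xi_p$, this has probability at most $C|\zeta|/\sigma$. Hence
$$\mathbb E|e\,\phi(\alpha')|\le\frac C\sigma\,\mathbb E\zeta^2\;\mathbb E|\phi(\alpha')|\le C\sigma^3r^2,$$
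because $\mathbb E|\phi(\alpha')|=O(\sigma^2)$. The second term satisfies the same bound.

Let $Q=\{|\alpha|,|\alpha'|\le\tau/2\}$. Its complement has probability $O(\sigma^2)$ and is independent of $(\zeta,\zeta')$. Thus $ee'+oo'$ contributes $O(\sigma^4r^2)$ on $Q^c$.

On $Q$, the quantity $ee'+oo'$ is the average of $\phi(\alpha\pm\zeta)\phi(\alpha'\pm\zeta')$ over the common sign. Apply Lemma C.1 to $\pm\theta^\perp$ with $\alpha\mathbf 1_Q$ and $\alpha'\mathbf 1_Q$. For $q\neq p$, we have $\int\mathbf 1_QRz_qz'_q=m_q+O(\sigma^4)$. Therefore (5) yields
$$H(\theta)-H(\theta^p)\le\lambda(1-c\tau)r^2+C\sigma^3r^2.\tag{7}$$

**Step 4: The main coordinate.** For $f,g\in[3/4,5/4]$, define
$$\Gamma(f,g)=\int R\,\big[\phi(fx_p)\phi(gy_p)-(f-\tau)(g-\tau)z_pz'_p\big].$$
We claim that $\Gamma$, $\nabla\Gamma$ and the Lipschitz constant of $\nabla\Gamma$ are all $O(\sigma^3)$.

When $|\xi_p|,|\xi'_p|\le\tau/2$, we have $\phi(fx_p)=(f-\tau)z_p+f\xi_p|z_p|$, and similarly for $y_p$. The bracket is then a polynomial in $(f,g)$. Its coefficients are bounded by $C|z_pz_p'|(|\xi_p|+|\xi'_p|)$, whose mean is $O(\sigma^3)$.

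The complementary event is negligible, and away from the kinks of $\phi$ the derivatives grow polynomially in $(x_p,y_p)$. A kink requires $|x_p|$ or $|y_p|$ to lie in $[4\tau/5,4\tau/3]$. Their densities are negligible there, even conditionally on the codes. So the kinks also contribute negligibly to the Lipschitz constant of $\nabla\Gamma$. This proves the claim.

Exchanging the modalities gives $\Gamma(f,g)=\Gamma(g,f)$. Thus $\Gamma(u+t,u-t)$ is even in $t$. Since $0\le1-u\le1-u^2=r^2+\Delta^2/4$, we get
$$|\Gamma(|w_p|,|v_p|)-\Gamma(1,1)|\le C\sigma^3(r^2+\Delta^2),\qquad0\le1-\chi\le C(r^2+\Delta^2).$$
Using $h_p=(1-\tau)^2m_p+\Gamma(1,1)$, we conclude that
$$|H(\theta^p)|=\big|\chi h_p+(1-\chi)\Gamma(1,1)+\Gamma(|w_p|,|v_p|)-\Gamma(1,1)\big|\le\lambda\chi+C\sigma^3(r^2+\Delta^2).$$
Add (7), and apply (6) and $\sigma^3=o(\lambda\tau)$. ∎

### C.3 Optimality

**Proposition C.3.** *Every network satisfies*
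$$L(\theta)\ge J(a^\star)+c\lambda\tau\sum_k\operatorname{dist}(\theta_k,|\theta_k|\mathcal P)^2.\tag{8}$$
*For $m\ge d$, we have $\min L=J(a^\star)$, and every minimizer is pure with strengths $a^\star$.*

*Proof.* Let $R$ be the residual of $S^\star=\sum_pa_p^\star P_p$. By (4), $\int RS^\star=\lambda\|a^\star\|_1$. By homogeneity, $\int RS_\theta=\sum_k|\theta_k|^2H(\theta_k/|\theta_k|)$, where zero neurons are omitted. Convexity of $D$ gives
$$L(\theta)\ge J(a^\star)+\sum_k|\theta_k|^2\big(\lambda-H(\theta_k/|\theta_k|)\big).$$
Lemma C.2 now gives (8).

One neuron per feature attains $J(a^\star)$, so (8) forces every minimizer to be pure. A pure network with strengths $a$ has loss at least $J(a)$. Hence a minimizer has $a=a^\star$. ∎

## D PHASE TRANSITIONS IN THE HARD NEGATIVE FRACTION

Lemma D.1 reduces the sign of each strength to one derivative.

**Lemma D.1.** *Let $a^\circ$ minimize $J(a_1,a_2)$ subject to $a_i=0$, and put $h=h_i(a^\circ)$. The unconstrained optimum has $a_i=0$ if $|h|\le\lambda$. Otherwise $a_i$ is nonzero and has the sign of $h$.*

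*Proof.* Convexity and optimality in the other variable give $J(a)\ge J(a^\circ)+n_i(\lambda|a_i|-ha_i)$. If $|h|\le\lambda$, then $a^\circ$ is optimal. Otherwise $a^\circ$ violates (4), and every point with a smaller value has $ha_i>0$. ∎

### D.1 Proof of Theorem 3.1

By Proposition C.3, it remains to determine the signs.

**Common features.** At $(0,\bar a)$, the score is independent of $P_p$ for $p\in\mathcal S_1$. On hard negatives, $U_2$ is symmetric, so $\mathbb E_hs(\bar aU_2)=1/2$. Therefore
$$h_1(0,\bar a)=\mu_1\big(\mathbb E_+s(-\bar aU_2)-\rho/2\big).$$
By Lemma D.1, $a_1$ is positive for $\rho<\rho_-$, zero on $[\rho_-,\rho_+]$, and negative for $\rho>\rho_+$.

**Rare features.** Independence and (3) give $h_2(\hat a(\rho),0)=\mu_2f(\rho)$, where $f(\rho)=\mathbb E_+s(-\hat a(\rho)U_1)>0$. Hence $a_2=0$ if $f(\rho)\le\nu$, and $a_2>0$ otherwise. The function $f$ is continuous, because $\hat a(\rho)$ is a unique and bounded minimizer. We show that $f$ is nondecreasing.

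For $a\ge0$, we have $U_1s(aU_1)\ge U_1/2$. With (3), this gives $\partial_\rho h_1(a,0)\le-\mu_1/2+O(\pi_1^2)<0$. Thus $\hat a(\rho)$ is nonincreasing.

Next, $\frac{d}{da}\mathbb E_+s(-aU_1)=-\mathbb E_+[U_1s'(aU_1)]$. On $\mathcal G$, we have $U_1\ge0$. For $0\le a\le C\log d$, the event $\mathcal G\cap\{N_1=1\}$ contributes at least $d^{-O(1)}$ to this expectation, while $\mathcal G^c$ contributes negligibly. The derivative is therefore negative on this range. By Lemma B.1, $f$ is nondecreasing. It follows that $a_2=0$ exactly when $\rho\le\rho_0$.

**Order of the thresholds.** Suppose $\rho_0\ne-\infty$. At $\rho_0$, the optimum is $(\hat a(\rho_0),0)$. Since $f(\rho_0)\le\nu<1/2$, we have $\hat a(\rho_0)>0$. Thus $a_1>0$ there, which gives $\rho_0<\rho_-$. ∎

### D.2 Proof of Theorem 3.2

As $u\to1$, we have $s(ut)-s(t)\to0$ and $\tanh(ut)/\tanh(t)\to1$, uniformly in $t\neq0$. Hence (2) can be used inside these functions for nonnegative strengths of any size.

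**(a)** Since $h_2(0,0)=\mu_2/2>\lambda$, we have $\bar a>0$. Put $A=\kappa\bar a$ and $E=\mathbb E\tanh(AN_2/2)$. Then
$$\omega\tanh(A/2)\le E\le\omega.$$
Recall that $1-2s(-t)=\tanh(t/2)$. The condition $h_2(0,\bar a)=\lambda$, together with (2), (3) and subadditivity of $\tanh$, gives for $p\in\mathcal S_2$
$$1-2\nu+o(1)=\mathbb E[\tanh(AN_2/2)\mid z_p\ne0]\le\tanh(A/2)+E\le2E/\omega.$$
So $E=\Theta(\omega)$. Up to a negligible error, $1-\rho_\pm=(1+o(1))E\mp2\nu\epsilon_2/\epsilon_1$.

Finally, $\omega=\Theta(\min\{1,k_1\epsilon_2/\epsilon_1\})$. The hypotheses therefore give $\epsilon_2/\epsilon_1=o(\omega)$, and (a) follows.

**(b)** The hypotheses imply $\epsilon_2/\epsilon_1\to0$, so (a) gives $\rho_\pm\to1$. Condition on $z_p\ne0$. With probability $1-o(1)$, we have $N_1=(1+o(1))k_1$, and no rare feature other than $p$ is active in $z$. Thus, uniformly over $a_1,a_2\ge0$ and with $X=\kappa k_1a_1$,
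$$h_1/\mu_1=s(-X)-\rho s(X)+o(1),\qquad h_2/\mu_2=s(-X-\kappa a_2)+o(1).\tag{9}$$

Fix $\rho<1$. Since $\lambda=o(\mu_1)$, we have $h_1(0,0)>\lambda$, so $\hat a(\rho)>0$. At $(\hat a(\rho),0)$, the equation $h_1=\lambda$ gives $s(-X)\to\rho/(1+\rho)$. By (9), $f(\rho)\to\rho/(1+\rho)$. Monotonicity of $f$ then gives $\rho_0\to\nu/(1-\nu)$.

A fixed $\rho\in(\nu/(1-\nu),1)$ therefore lies in Phase II, where $h_1=h_2=\lambda$. Equation (9) gives $s(-X)\to\rho/(1+\rho)$ and $s(-X-\kappa a_2)\to\nu$. These are the stated limits.

**(c)** Suppose $a_i\le1$, and take $p\in\mathcal S_i$. On positives in $\mathcal G$ whose only active feature is $p$, we have $P_ps(-S)\ge s(-2)/5$. By (2) and (3), there is an absolute constant $c'>0$ with
$$h_i\ge\pi_i\big(c'\Pr(z=0)-2\rho\big)-o(\lambda).$$
Since $\lambda\le\nu\pi_i$, the right side exceeds $\lambda$ when $c$ is small enough. This contradicts (4). ∎

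### D.3 Proof of Theorem 3.3

The function $D(\sum_pa_pP_p+\beta)+\lambda\|a\|_1$ is strictly convex and coercive in $(a,\beta)$. Its minimizer satisfies (4) and $\int R=0$. Lemma C.2 allows an offset, and $\int R=0$ removes the offset from the convexity inequality. So Proposition C.3 holds for this objective. Lemma D.1 also holds, with $\beta$ optimized at the constrained point.

**Common features.** Let $(0,a^\circ,\beta^\circ)$ be the optimum subject to $a_1=0$. It does not depend on $\rho$. We have $a^\circ>0$, because at zero strengths the best offset is $0$ and $h_2=\mu_2/2>\lambda$. The condition $\int R=0$ reads
$$\gamma:=\mathbb E_+s(-a^\circ U_2-\beta^\circ)=\mathbb E_hs(a^\circ U_2+\beta^\circ).$$
By independence, $h_1=\mu_1(1-\rho)\gamma\ge0$. Hence $a_1\ge0$, with strict inequality exactly when
$$\rho<\rho_1:=1-\frac\nu\gamma\cdot\frac{\epsilon_2}{\epsilon_1}.$$

Clearly $\gamma\le1$. For a lower bound, take $p\in\mathcal S_2$ and put $Z=a^\circ(U_2-P_p)+\beta^\circ$. Monotonicity of $s$ gives $P_ps(-a^\circ P_p-Z)\le P_ps(-Z)$. Thus $\lambda=h_2\le\mu_2\mathbb E_+s(-Z)+o(\lambda)$, and
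$$\gamma\ge\Pr(P_p=0)\,\mathbb E_+s(-Z)\ge(1-o(1))\nu.$$
This gives both bounds on $1-\rho_1$.

**Rare features.** Let $Y$ be the score, including the offset, at the optimum subject to $a_2=0$. Put $\gamma'=\mathbb E_+s(-Y)$. The variable $Y$ has the same law on positives and on hard negatives. Hence $\int R=0$ gives $\gamma'\ge\rho(1-\gamma')$, and
$$h_2=\mu_2\gamma'\ge\mu_2\,\frac{\rho}{1+\rho}.$$
By Lemma D.1, $a_2\ge0$, and $a_2>0$ when $\rho>\nu/(1-\nu)$. ∎

## E TRAINING DYNAMICS AND PROOF OF THEOREM 3.4

### E.1 Stage 1

We have $G_i^0(w,v)=\pi_i\sum_{p\in\mathcal S_i}w_pv_p$. Stage 1 therefore returns $\hat\pi=\pi_i$ and $w=v=g/\|g\|$, where $g$ is standard Gaussian on $\mathbb R^{\mathcal S_i}$.

Call the neuron *lucky for $p\in\mathcal S_i$* if
$$w_p\ge2b,\qquad|w_q|\le C_1\sqrt{\log d/d}\quad\text{for all }q\ne p,\tag{10}$$
where $C_1=\sqrt{8d/n_i}=O(1)$.

With probability $1-o(1)$, we have $\max_{q\ne p}|g_q|\le2\sqrt{\log d}$ and $n_i/2\le\sum_{q\ne p}g_q^2\le2d$. Independently, $g_p/\sqrt{\log d}\in[4C_0,5C_0]$ with probability $d^{-O(1)}$. Together these events imply (10). For $m\ge d^C$, a union bound shows that every feature has a lucky neuron with probability at least $1-e^{-d}$. We condition on this event.

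### E.2 Stage 2

**Lemma E.1.** *After Stage 2 and normalization, a neuron that is lucky for $p$ is within $C(3/4)^{T_2}/b$ of $(e_p,e_p)$.*

*Proof.* Suppose $w=v$ is supported on $\mathcal S_i$ and $0<\|w\|\le1$. The subtracted term in $G_i^b$ has zero gradient, by independence and oddness. Both gradients therefore equal
$$F=\mathbb E_+[\phi_b'(\langle w,x\rangle)\phi_b(\langle w,y\rangle)\,x],$$
which is supported on $\mathcal S_i$. So $w=v$ and the support condition persist.

Let $\tilde\sigma=\sigma\|w\|$, let $\Phi(t)=\mathbb E\phi_b(t+\tilde\sigma g)$ with $g\sim\mathcal N(0,1)$, and put $\Psi=\Phi\Phi'$. Gaussian integration by parts gives
$$F_q=\pi_i\,\mathbb E\Psi(w_q+\zeta_q)+\sigma^2w_q\,\mathbb E[(\Phi\Phi'')(\langle w,z\rangle)],\qquad\zeta_q=\langle w,z\rangle-w_qz_q.\tag{11}$$

With $\varphi$ the standard normal density,
$$\Phi'(t)=\Pr(|t+\tilde\sigma g|>b)\le\frac{t^2+\sigma^2}{b^2},\qquad\Phi''(t)=\frac1{\tilde\sigma}\Big[\varphi\Big(\frac{t-b}{\tilde\sigma}\Big)-\varphi\Big(\frac{t+b}{\tilde\sigma}\Big)\Big].$$
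We claim that $0\le\Phi(t)\Phi''(t)\le Ct^2/b^2$. Both factors are odd and are nonnegative for $t\ge0$.

- For $t\ge b/2$, the bound $\Phi(t)\le|t-b|+\tilde\sigma$ shows that the product is $O(1)$.
- For $0\le t\le b/2$, we have $\Phi(t)\le t$ and $\Phi''(0)=0$. Also $|\Phi'''(t)|\le C/b^2$, since $|\varphi'(u)|\le C/u^2$.

This proves the claim. Consequently, $\Psi$ is odd and $0\le\Psi'(t)\le C(t^2+\sigma^2)/b^2$.

We have $\mathbb E\Psi(\zeta_q)=0$ and $\mathbb E\langle w,z\rangle^2\le\pi_i\le\sigma^2$. So (11) gives $F_q=\gamma_qw_q$ with
$$0\le\gamma_q\le C\pi_i(w_q^2+\sigma^2)/b^2.$$
Note that $\sigma=o(b)$. Under (10), a sufficiently large $C_0$ therefore gives $\gamma_q\le\pi_i/16$ for $q\ne p$.

For coordinate $p$, the sum $\Psi(w_p+\zeta_p)+\Psi(w_p-\zeta_p)$ is always nonnegative. By Chebyshev's inequality, $|\zeta_p|\le b/4$ with probability $1-o(1)$. On that event each term is at least $(1-o(1))\,3w_p/8$, because $\Phi(t)\ge t-b$ and $\Phi'(t)=1-o(1)$ for $t\ge7b/4$. Hence $\gamma_p\ge\pi_i/4$.

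Before projection, one step thus multiplies $w_p$ by at least $3/2$, and every other coordinate by a factor in $[1/2,3/4]$. If projection occurs, the new vector has unit norm, and none of the ratios $|w_q|/w_p$ has increased. So $w_p$ does not decrease in either case, and (10) persists. After $T_2$ steps, $w_p\ge2b$ and the remaining coordinates have norm at most $(3/4)^{T_2}$. ∎

### E.3 Convergence

Fix $\varepsilon\in(0,1)$. For neurons $\theta,\theta'$ of norm one, the Lipschitz property and Cauchy–Schwarz give
$$\int|\psi_\theta^\tau-\psi_{\theta'}^\tau|\le C|\theta-\theta'|.\tag{12}$$
Also $|D(S)-D(S')|\le\int|S-S'|$. Place coefficient $a_p^\star$ on one lucky neuron for each $p$. By Lemmas B.1 and E.1, this shows that $\min\mathcal E\le J(a^\star)+\varepsilon/2$ once $T_2\ge C\log(d/\varepsilon)$.

We use Theorem 3.1 of Beck & Teboulle (2009). For a convex function with $\Lambda$-Lipschitz gradient plus a continuous convex penalty, $t$ proximal gradient steps of size $1/\Lambda$ from $0$ leave an error of at most $\Lambda\|\hat c\|_2^2/(2t)$, for any minimizer $\hat c$.

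Here $\Lambda=m$ is valid, because $\ell''\le1/4$ and $\int(\psi^\tau_{w_k,v_k})^2=o(1)$. Moreover, $\lambda\|\hat c\|_1\le\mathcal E(0)=2\log2$. Thus, for all $t\ge2m/(\lambda^2\varepsilon)$,
$$L(\theta)\le J(a^\star)+\varepsilon .$$

Let $\tilde\theta_k$ be a nearest point to $\theta_k$ in $|\theta_k|\mathcal P$. By (8),
$$\sum_k|\theta_k-\tilde\theta_k|^2\le\frac{C\varepsilon}{\lambda\tau}.$$
Let $\tilde a$ be the strengths of $\tilde\theta$. Since $\sum_k|\theta_k|^2\le3/\lambda$, (12) and Cauchy–Schwarz give
$$J(\tilde a)\le L(\tilde\theta)\le L(\theta)+C\sum_k|\theta_k|\,|\theta_k-\tilde\theta_k|\le J(a^\star)+d^C\sqrt\varepsilon .$$

By (4), $J(\tilde a)-J(a^\star)$ is at least the integral of the nonnegative first-order Taylor remainder of $\ell$. Restrict this integral to positives in $\mathcal G$ whose only active feature is $p$. This event has probability at least $d^{-2}$. On it, the two scores are $\tilde a_pP_p$ and $a_p^\star P_p$, with $P_p\in[1/5,2]$. By Lemma B.1, $\ell''\ge d^{-C}$ within distance one of $a^\star_pP_p$. Therefore
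$$\min\{(\tilde a_p-a_p^\star)^2,1\}\le d^C\sqrt\varepsilon\qquad\text{for every }p.$$
Taking $\varepsilon=(\delta/d)^{C'}$ for a sufficiently large constant $C'$ proves Theorem 3.4. ∎
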